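# Alternating minimal energy method for nonsymmetric systems in higher dimensions: the asymptotic convergence threshold of exact forward sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far a matrix may be from a multiple of the identity before the alternating minimal energy (AMEn) solver of Dolgov and Savostyanov can fail. We consider forward sweeps in $d$ dimensions with exact Galerkin updates, exact residual enrichment and no rounding, and measure the matrix by $\omega=\min_{c\ge0}\|I-cA\|$. The threshold for convergence on all systems is $\omega=(1+o(1))\pi/(2\ln d)$. Above it we construct a system with symmetric part $I$, mode sizes two and a rank-two solution, on which the iteration fails for almost every initial guess in a $d$-dimensional subspace. For $\omega=\pi\tau/\ln d$ and $d\to\infty$, the worst residual ratio of one sweep tends to $\tau/(1-\tau)$ if $\tau<1$, and equals $\exp(d^{1-1/\tau+o(1)})$ if $\tau>1$. Alternating the direction of the sweeps raises the threshold asymptotically by at most a factor of two. For each fixed $\omega\in(0,1)$, a diagonal shift of order $\ln d$ restores convergence on all systems, and no smaller order does.

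## 1 Introduction

In this paper we study the AMEn algorithm [1, 2] for nonsymmetric linear systems $Ax=y$, where $x$ has $d$ indices and is sought in the tensor train (TT) format [3]. Like the alternating linear scheme (ALS) [4], AMEn updates one TT-core at a time. After each update it also expands the basis using the current residual. For symmetric positive definite matrices and sufficiently accurate residuals, Dolgov and Savostyanov proved global convergence for every $d$ and every condition number [2].

They also applied the method directly to nonsymmetric systems, with Galerkin conditions in place of minimization, and observed fast convergence. This usage has become standard, see e.g. [5, 6]. The supporting estimate [2, Lemma 2] bounds the residual ratio of one sweep by
$$
\sum_{k=1}^{d-1}\omega_k\mu_k\prod_{j<k}\frac{\mu_j}{\sqrt{1-\omega_j^2}},
$$
where $\omega_k$ measures the progress due to an enrichment, and the residual ratios $\mu_k$ of the updates are assumed not to exceed one. With $\mu_k=1$ and $\omega_k=\omega$ this bound is exponential in $d$, and certifies convergence only if $\omega<1/(d-1)$. We know of no sharper result for this algorithm. Failure on nonsymmetric problems is known for the greedy rank-one Galerkin method [7], which has no residual enrichment.

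It is therefore natural to ask whether there is a neighbourhood of the identity, independent of $d$, in which AMEn always converges, and if not, how fast the neighbourhood shrinks. Such matrices arise from small implicit time steps and from good preconditioners.

We answer this question for sweeps with exact updates and residuals, without rounding, and with linearly dependent basis vectors discarded. For forward sweeps, as formulated in [2], the radius is
$$
\omega_d^\star=\frac{\pi}{2\ln d}\left(1+O\big((\ln d)^{-1/2}\big)\right).
$$
Thus the guaranteed range is much wider than $1/d$, but in high dimensions an arbitrarily small skew-symmetric perturbation of the identity can destroy convergence. At twice this radius there is a second transition, after which a single sweep can amplify the residual by more than any power of $d$. The convergence estimate also allows approximate residuals.

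Several ingredients are classical. The linearization of ALS is related to the Gauss–Seidel method [8]. Oswald [9] used triangular truncation to obtain logarithmic factors in the Gauss–Seidel rate for symmetric matrices, and the norm of this truncation is asymptotic to $\pi^{-1}\ln n$ [10, 11]. Relaxation for the identity plus a skew-symmetric matrix goes back to Niethammer [12]. These results do not give an upper bound for AMEn, whose subspaces overlap and depend on the iterates. Our main step is to find orthogonality relations which hold along every sweep and survive when consecutive steps are merged.

Section 2 fixes the notation. Section 3 proves the convergence estimate, and Section 4 shows that it is asymptotically sharp. Section 5 treats general positive definite matrices by a shift. An auxiliary lemma on unstable fixed points is proved in the appendix.

## 2 Notations and definitions

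We work in $\mathcal H_1\otimes\dots\otimes\mathcal H_d$, where $\mathcal H_k=\mathbb R^{n_k}$ and $d\ge2$. The products of the first $k$ and of the last $d-k$ factors are denoted by $\mathcal H_{\le k}$ and $\mathcal H_{>k}$. Norms are Euclidean or spectral, $x_\star=A^{-1}y$, and $H_n=1+\frac12+\dots+\frac1n$.

The matrix $A$ is positive definite, i.e. $(v,Av)>0$ for $v\ne0$, but not necessarily symmetric. Equivalently,
$$
\omega(A)=\min_{c\ge0}\|I-cA\|<1 .
$$
By [13], $\omega(A)$ is the worst residual ratio of one minimal residual step, denoted by $\omega_{MR}$ in [2].

The $k$-th unfolding of a tensor $v$ has column space $\operatorname{col}_kv\subset\mathcal H_{\le k}$ and row space $\operatorname{row}_kv\subset\mathcal H_{>k}$. A TT-representation of the initial guess $t$ factors its unfolding into interface matrices, $T^{\le k}T^{>k}$. Let $R_k$ be the row space of $T^{>k}$, and $R_d=\mathbb R$. Then
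$$
t\in\mathcal H_1\otimes R_1,\qquad R_{k-1}\subset\mathcal H_k\otimes R_k. \tag{1}
$$
For a representation with minimal ranks, $R_k=\operatorname{row}_kt$. In terms of subspaces, the Galerkin version of [2, Algorithm 1] reads as follows.

**Algorithm 1 (forward AMEn sweep).** Set $u_0=t$, $r_0=y-At$ and $L_0=\mathbb R$. For $k=1,\dots,d$:

1. Find $u_k\in W_k=L_{k-1}\otimes\mathcal H_k\otimes R_k$ such that $r_k=y-Au_k\perp W_k$.
2. Let $P_k$ be the orthogonal projector onto $V_k=L_{k-1}\otimes\mathcal H_{>k-1}$. If $k<d$, approximate the reduced residual $z_k=P_kr_k$ by $\tilde z_k\in V_k$.
3. If $k<d$, expand the basis: $L_k=\operatorname{col}_ku_k+\operatorname{col}_k\tilde z_k$.

Return $x=u_d$ in the TT-format whose left interfaces are bases of the spaces $L_k$.

All local systems are nonsingular, and $V_1\supset V_2\supset\dots\supset V_d=W_d$ with $P_1=I$. The sweep is called *exact* if $\tilde z_k=z_k$ for all $k<d$. A *backward* sweep treats the modes in the reverse order. A sweep *with shift* $\sigma\ge0$ is Algorithm 1 started from $t$ and applied to
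$$
(A+\sigma I)x=y+\sigma t .
$$
Unless stated otherwise, sweeps are forward and $\sigma=0$.

For $0<\omega<1$ consider all mode sizes, all matrices with $\omega(A)\le\omega$, and all $y$ and $t\neq x_\star$. We denote by $\phi_d(\omega)$ the supremum of $\|r_d\|/\|r_0\|$ for an exact sweep on such data. The *threshold* $\omega_d^\star$ is the supremum of those $\omega$ for which repeated exact sweeps converge to $x_\star$ on all such data.

## 3 Convergence of AMEn near the identity

The algorithm does not change when $A$ and $y$ are multiplied by a positive constant. In the proofs of this section we may therefore assume $\|I-A\|\le\omega<1$. Put
$$
K=I-(1-\omega^2)A^{-1}.
$$
Then $\|K\|\le\omega$, because
$$
\|KAv\|^2-\omega^2\|Av\|^2=(1-\omega^2)\big(\|Av-v\|^2-\omega^2\|v\|^2\big)\le0 .
$$

### 3.1 Splitting of the residual

The correction $\delta_k=u_k-u_{k-1}$ changes the residual by $-A\delta_k$. One part of this change lies in $V_k$. The other part lies in directions which the sweep has already discarded. We denote them by
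$$
a_k=P_kA\delta_k,\qquad b_k=(I-P_k)A\delta_k .
$$

We call any finite sequence of pairs of vectors $(a_k,b_k)$ a *chain* if
$$
a_k-K(a_k+b_k)\perp a_j\quad(j>k),\qquad b_k-K(a_k+b_k)\perp b_j\quad(j<k). \tag{2}
$$
A chain remains a chain if we delete a pair, multiply a pair by a scalar, or replace several consecutive pairs by their sum. We say that a pair $(a,b)$ has *leakage at most* $p$ if
$$
\|b\|\le p\,(\|a\|+\|b\|).
$$

**Lemma 1.** The pairs $(a_k,b_k)$ produced by a sweep form a chain, and each has leakage at most $\omega$. Moreover, there is a vector $\xi$ such that
$$
r_0=\xi+\sum_{k=1}^d a_k,\qquad r_d=\xi-\sum_{k=1}^d b_k,\qquad \|\xi\|^2\le\sum_{k=1}^{d-1}\|z_k-\tilde z_k\|^2. \tag{3}
$$

*Proof.* For $k\ge2$ the space $L_{k-1}\otimes R_{k-1}$ contains $u_{k-1}$ and is contained in both $W_{k-1}$ and $W_k$. Together with (1), this gives $\delta_k\in W_k$ for all $k$, and
$$
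A\delta_k=r_{k-1}-r_k\perp L_{k-1}\otimes R_{k-1}\qquad(k\ge2).
$$
Let $j>k$. By (1) we have $\delta_k\in\mathcal H_{\le j-1}\otimes R_{j-1}$, so $P_j\delta_k\in L_{j-1}\otimes R_{j-1}$. Hence $(a_j,\delta_k)=(A\delta_j,P_j\delta_k)=0$. Also, $b_k$ is orthogonal to $V_k$, which contains $a_j$ and $\delta_j$ for $j\ge k$. Consequently,
$$
\begin{aligned}
a_k-K(a_k+b_k)&=(1-\omega^2)\delta_k-b_k\ \perp\ a_j &&(j>k),\\
b_k-K(a_k+b_k)&=(1-\omega^2)\delta_k-a_k\ \perp\ b_j &&(j\le k).
\end{aligned}
$$
This proves (2). The case $j=k$ gives $\|b_k\|\le\omega\|a_k+b_k\|$, which bounds the leakage.

Put $\xi=\sum_{k<d}(P_k-P_{k+1})r_k$. Summing $a_k=P_kr_{k-1}-P_kr_k$, and using $P_1=I$ and $P_dr_d=0$, we obtain the first identity in (3). The second follows from $r_0-r_d=\sum_k(a_k+b_k)$. The terms of $\xi$ are mutually orthogonal, and the $k$-th term equals $(I-P_{k+1})(z_k-\tilde z_k)$, since $\tilde z_k\in V_{k+1}$. ∎

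### 3.2 Recurrent merging of steps

By (3) it remains to bound the leakage of the sum of a chain. We need the classical estimate for triangular truncation, cf. [10, 11]. For completeness we derive it with Landau's kernel [14].

**Lemma 2.** Let $m\ge2$, and let $0=Q_1\le Q_2\le\dots\le Q_m$ be orthogonal projectors. For any matrix $X=[x_1,\dots,x_m]$,
$$
\big\|[Q_1x_1,\dots,Q_mx_m]\big\|\le\Lambda_m\|X\|,\qquad \Lambda_m=\frac{\ln m}{\pi}+\frac43 .
$$

*Proof.* Let $\gamma_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-\zeta)^{-1/2}$, and put
$$
\kappa(\zeta)=\zeta\Big(\sum_{j=0}^{m-2}\gamma_j\zeta^j\Big)^2.
$$
The coefficients of $\zeta,\dots,\zeta^{m-1}$ in $\kappa$ equal one. Since $\gamma_j^2\le1/(\pi j)$ for $j\ge1$, the mean of $|\kappa|$ on the unit circle is $\sum_{j\le m-2}\gamma_j^2\le\Lambda_m$.

Set $Q_{m+1}=I$. For $|\zeta|=1$ the matrices $U(\zeta)=\sum_{j=1}^m\zeta^j(Q_{j+1}-Q_j)$ and $D(\zeta)=\operatorname{diag}(\zeta^{-1},\dots,\zeta^{-m})$ are unitary. The mean of $\kappa(\zeta)U(\zeta)XD(\zeta)$ has the $k$-th column $\sum_{j<k}(Q_{j+1}-Q_j)x_k=Q_kx_k$. ∎

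The next lemma shows that merging increases the leakage by an amount which does not depend on its current value.

**Lemma 3.** Consider a chain of at most $m$ pairs, $m\ge2$, each with leakage at most $p$. Suppose that
$$
h=\omega\Lambda_m<\frac12,\qquad p'=p+\omega+\frac{h}{1-2h}<1 .
$$
Then the sum of the chain has leakage at most $p'$.

*Proof.* If $a_k=0$, then $b_k=0$, and we delete this pair. We scale the other pairs so that $\|a_k\|=1-p$. Then $\|b_k\|\le p$, and $c_k=a_k+b_k$ satisfies $\|c_k\|\le1$. Let $C$ be the matrix with columns $c_k$.

Let $Q_k'$ and $Q_k$ be the orthogonal projectors onto $\operatorname{span}\{a_j:j>k\}$ and $\operatorname{span}\{b_j:j<k\}$. Put $a_k^\circ=(I-Q_k')a_k$ and $b_k^\circ=(I-Q_k)b_k$. By (2),
$$
a_k=a_k^\circ+Q_k'Kc_k,\qquad b_k=b_k^\circ+Q_kKc_k .
$$
The vectors $a_k^\circ$ are mutually orthogonal, with norms between $1-p-\omega$ and $1-p$. The vectors $b_k^\circ$ are mutually orthogonal, with norms at most $p$.

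By Lemma 2, applied in the reverse order for $Q_k'$, the matrices with columns $Q_k'Kc_k$ and $Q_kKc_k$ have norms at most $h\|C\|$. Therefore $\|C\|\le(1-p)+p+2h\|C\|$, that is, $\|C\|\le1/(1-2h)$. For every unit vector $v$ we obtain
$$
\Big\|\sum_kv_ka_k\Big\|\ge1-p-\omega-h\|C\|\ge1-p',\qquad \Big\|\sum_kv_kb_k\Big\|\le p+h\|C\|\le p' .
$$
It remains to choose $v$ which undoes the scaling up to a common factor. ∎

A single application of Lemma 3 to the whole sweep loses a constant factor through the denominator $1-2h$. We avoid this loss by merging groups which are long enough for the logarithm to dominate in $\Lambda_m$, and short enough for $h$ to be small.

**Theorem 1.** Let $\omega(A)\le\omega$, $0<\omega<1$, and suppose that $\sum_{k<d}\|z_k-\tilde z_k\|^2\le\varepsilon^2\|r_0\|^2$. Let $p$ be either of the numbers

- (a) $p=\omega+s\big(\omega+\frac{h}{1-2h}\big)$, where $m\ge2$ and $s\ge1$ are integers with $m^s\ge d$ and $h=\omega\Lambda_m<\frac12$;
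- (b) $p=\dfrac{\omega\ln d}{\pi}+10\sqrt\omega$.

If $p<1$, then one AMEn sweep, forward or backward, gives
$$
\|y-Ax\|\le\frac{p+\varepsilon}{1-p}\,\|y-At\| . \tag{4}
$$

*Proof.* By symmetry it suffices to consider a forward sweep. We split the chain of Lemma 1 into consecutive groups of $m$ pairs, the last one possibly shorter, and replace each group by its sum. After $s$ such rounds one pair is left. By Lemma 3 its leakage is at most the number $p$ in (a). Then (3) gives
$$
\|r_d\|\le\|\xi\|+\frac p{1-p}\big(\|r_0\|+\|\xi\|\big),
$$
which implies (4).

For (b) put $w=\sqrt\omega$ and $\tau=\omega\ln d/\pi$, so that $w<0.1$ and $\tau<1$. Take $m=\lceil e^{1/w}\rceil$ and $s=\lceil w\ln d\rceil\le\pi\tau/w+1$. Then $m^s\ge d$ and $\ln m\le1/w+10^{-4}$. It follows that
$$
h\le\frac w\pi+1.34w^2\le0.46w,\qquad \omega+\frac h{1-2h}=w^2+h+\frac{2h^2}{1-2h}\le\frac w\pi+2.9w^2 .
$$
The number in (a) is thus at most
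$$
w^2+\Big(\frac{\pi\tau}w+1\Big)\Big(\frac w\pi+2.9w^2\Big)\le\tau+w\Big(2.9\pi+\frac1\pi+0.39\Big)\le\tau+10w. \qquad∎
$$

**Remark 1.** If $2p+\varepsilon<1$ and the accuracy condition holds in every sweep, AMEn converges geometrically from any initial guess. The rate does not depend on the mode sizes or the ranks, and the individual updates need not decrease the residual. The proof is unchanged if step 3 adds further directions from $L_{k-1}\otimes\mathcal H_k$.

## 4 Divergence of AMEn

### 4.1 AMEn and Gauss–Seidel

Let $d\ge4$, $n=d-2$, and let every $\mathcal H_k=\mathbb R^2$ have the orthonormal basis $\mathsf 0,\mathsf 1$. Denote by $e_k$ the product vector with $\mathsf 1$ in position $k$ and $\mathsf 0$ elsewhere, and put
$$
\mathcal S=\operatorname{span}(e_1,\dots,e_d),\qquad \mathcal S_0=\operatorname{span}(e_2,\dots,e_{d-1})\cong\mathbb R^n .
$$
For $\eta>0$ let $N$ be the strictly lower triangular $n\times n$ matrix with entries $N_{ij}=\eta/(\pi(i-j))$ for $i>j$. Our model system is
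$$
A=I-N+N^\top\ \text{ on }\mathcal S_0,\qquad A=I\ \text{ on }\mathcal S_0^\perp,\qquad y=x_\star=e_1+e_d . \tag{5}
$$
The symmetric part of $A$ is $I$. By Hilbert's inequality, the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. Hence $\omega(A)\le\|I-A\|\le\eta$. Initial guesses $t\in\mathcal S$ are always represented with minimal ranks.

**Lemma 4.** For each $\sigma\ge0$ there are a polynomial $q$ on $\mathcal S$ with $q(x_\star)\ne0$, and a rational map $\Phi:\mathcal S\to\mathcal S$ without poles on $\{q\neq0\}$, with the following properties. If $q(t)\ne0$, the exact sweep with shift $\sigma$ for (5) returns $\Phi(t)$ in a minimal representation, with all TT-ranks equal to two. Moreover, $\Phi(x_\star)=x_\star$, and $\Phi'(x_\star)$ maps $\mathcal S_0$ into itself by the matrix
$$
\Gamma_\sigma=\big((1+\sigma)I-N\big)^{-1}\big(\sigma I-N^\top\big).
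$$
The same holds for the backward sweep with $N$ and $-N^\top$ interchanged.

*Proof.* For $u\in\mathcal S$ let $u^{\le k}$, $u^{<k}$ and $u^{>k}$ be the parts of $u$ spanned by the $e_j$ with the indicated indices. Let $o$ denote a product of vectors $\mathsf 0$ of any length. Then $u^{\le k}=\hat u^{\le k}\otimes o$ and $u^{>k}=o\otimes\hat u^{>k}$. Call $u$ *regular* if its coefficients at $e_1$ and $e_d$ are nonzero. In this case
$$
\operatorname{col}_ku=\operatorname{span}(\hat u^{\le k},o),\qquad \operatorname{row}_ku=\operatorname{span}(o,\hat u^{>k}),\qquad 1\le k<d,
$$
and these spaces have dimension two.

Suppose that before step $k$ the iterate $u=u_{k-1}\in\mathcal S$ is regular, that $L_{k-1}=\operatorname{col}_{k-1}u$ if $k>1$, and that $R_j=\operatorname{row}_ju$ for $k\le j<d$. Then $W_k$ is spanned by products, each having a definite number of factors $\mathsf 1$. Hence it is the sum of a subspace orthogonal to $\mathcal S$ and
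$$
W_k\cap\mathcal S=\operatorname{span}(u^{<k},e_k,u^{>k}). \tag{6}
$$
The right-hand side lies in $\mathcal S$, and $A\mathcal S\subset\mathcal S$. The Galerkin solution on (6) therefore has its residual in $\mathcal S$, and coincides with $u_k$.

The space $V_k$ splits in the same way, with $V_k\cap\mathcal S=\operatorname{span}(u^{<k},e_k,\dots,e_d)$. Since $r_k\perp u^{<k},e_k$, we get $z_k=r_k^{>k}$, and so $\operatorname{col}_kz_k\subset\operatorname{span}(o)$. If $u_k$ is regular and $k<d$, it follows that $L_k=\operatorname{col}_ku_k$. Also, $u_k^{>k}$ is a nonzero multiple of $u^{>k}$, so the supposition holds for the next step.

Let $B_k$ be the matrix of the nonzero vectors listed in (6). We have shown that
$$
u_k=u_{k-1}+B_k\big(B_k^\top(A+\sigma I)B_k\big)^{-1}B_k^\top\big(y+\sigma t-(A+\sigma I)u_{k-1}\big) \tag{7}
$$
as long as the iterates are regular. This defines a rational map $\Phi(t)=u_d$. For $t=x_\star$ all iterates equal $x_\star$, which is regular. Clearing denominators, we can express the regularity of $u_0,\dots,u_d$ as $q(t)\ne0$ with $q(x_\star)\ne0$. The output representation is minimal, since $\dim L_k=2=\dim\operatorname{col}_ku_d$.

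The last factor in (7) vanishes at $t=x_\star$. When differentiating there, we may thus freeze the space (6) at $\operatorname{span}(e_1,e_k,e_d)$. For a perturbation $v\in\mathcal S_0$ of $t$, the linearized steps $1$ and $d$ do nothing. The other steps form one Gauss–Seidel sweep for $(A+\sigma I)v'=\sigma v$, started from $v$. This gives $((1+\sigma)I-N)v'+N^\top v=\sigma v$, as claimed. The backward case is the mirror image. ∎

### 4.2 The convergence threshold

**Theorem 2.** Let $d\ge4$, $\sigma\ge0$ and
$$
\frac{2\eta}\pi\,(H_{d-2}-1)>1+2\sigma . \tag{8}
$$
Then for almost every $t\in\mathcal S$, repeated exact forward sweeps with shift $\sigma$ for the system (5) do not converge to $x_\star$. Furthermore,
$$
\omega_d^\star\le\frac{\pi}{2(H_{d-2}-1)},\qquad \omega_d^\star=\frac\pi{2\ln d}\left(1+O\big((\ln d)^{-1/2}\big)\right). \tag{9}
$$

*Proof.* We use a Perron root argument in the manner of Stein and Rosenberg [15]. The equation $\Gamma_\sigma v=-\lambda v$ is equivalent to
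$$
(\lambda N+N^\top)v=\big(\lambda(1+\sigma)+\sigma\big)v .
$$
For $\lambda\ge1$ the matrix on the left has nonnegative entries, so its spectral radius $\varrho(\lambda)$ is an eigenvalue. The Rayleigh quotient at the vector of all ones gives
$$
\varrho(1)\ge\frac{2\eta}{\pi n}\sum_{j=1}^{n-1}\frac{n-j}j=\frac{2\eta}\pi(H_n-1)>1+2\sigma .
$$
On the other hand, $\varrho(\lambda)/\lambda\to0$ as $\lambda\to\infty$, because $N$ is nilpotent. By continuity, $\varrho(\lambda)=\lambda(1+\sigma)+\sigma$ for some $\lambda>1$. Thus $\Phi'(x_\star)$ has an eigenvalue smaller than $-1$, and the first claim follows from Lemma 4 and Lemma 5 of the appendix.

Taking $\sigma=0$ gives the inequality in (9). By Theorem 1(b), exact sweeps converge whenever $\omega\ln d/\pi+10\sqrt\omega<\frac12$. For large $d$ this holds at $\omega=\frac{\pi}{2\ln d}\big(1-26/\sqrt{\ln d}\big)$, which completes the proof. ∎

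For illustration, the quantized chemical master equation in [2] has $132$ modes. Theorem 1(a) with $s=1$ and Theorem 2 give $0.07\le\omega_{132}^\star\le0.36$.

**Remark 2.** The asymptotic formula (9) persists if $A$ is required to have TT-ranks at most $C\ln d\,\ln\ln d$, for a suitable constant $C$. By [16], for $0<\delta\le1/e$ the function $1/j$ can be approximated on $[1,n]$ with relative error $\delta$ by a sum of $J=O(\ln(1/\delta)\ln(n/\delta))$ real exponentials. Use this approximation in $N$, with $\delta=(\ln d)^{-2}$.

The blocks of $N$ below the diagonal then have rank at most $J$, so $A$ has TT-ranks at most $2J+3$. The change in $N$ has norm at most $\delta\eta H_n/\pi$, so $\|I-A\|\le\eta(1+O(1/\ln d))$. The new matrix $N$ is still nonnegative and strictly lower triangular. The proofs above therefore apply, with an additional factor $1-\delta$ on the left of (8).

**Remark 3.** In the model system the space $\operatorname{col}_kz_k$ is already contained in $\operatorname{col}_ku_k$. The iterates are therefore the same for every enrichment chosen from $\operatorname{col}_kz_k$. This includes the SVD, Cholesky and ALS strategies of [2] with any enrichment rank, provided that null and dependent directions are discarded. Theorem 2 makes no claim about implementations which pad the basis with unrelated directions, or about initial guesses outside $\mathcal S$.

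### 4.3 Worst progress of one sweep

The following estimate will be used twice. The matrix $F=N(I-N)^{-1}=N+N^2+\cdots$ is lower triangular Toeplitz, with nonnegative entries $f_j$ on the $j$-th subdiagonal. Put
$$
\ell=\lceil e^{\pi+\pi/\eta}\rceil,\qquad M=\lfloor(n-1)/\ell\rfloor .
$$
The entries $\eta/(\pi j)$ with $j\le\ell$ sum to at least $\eta\ln\ell/\pi\ge1+\eta$. Keeping only products of these entries in the first column of $N^M$, we obtain
$$
\sum_{j=1}^{n-1}f_j\ge(1+\eta)^M\qquad\text{if }M\ge1. \tag{10}
$$

**Theorem 3.** Fix $\tau>0$, put $\omega=\pi\tau/\ln d$, and let $d\to\infty$. Then
$$
\phi_d(\omega)\to\frac{\tau}{1-\tau}\quad\text{if }\tau<1,\qquad\qquad \ln\phi_d(\omega)=d^{\,1-1/\tau+o(1)}\quad\text{if }\tau>1 .
$$
For every fixed $\omega\in(0,1)$, the quantity $\phi_d(\omega)$ grows at least exponentially in $d$.

*Proof.* We begin with the lower bounds. Take (5) with $\eta=\omega$, and let $t\to x_\star$ along directions in $\mathcal S_0$. On this space $A\Gamma_0A^{-1}=-N^\top(I-N)^{-1}$, so Lemma 4 gives
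$$
\phi_d(\omega)\ge\|N^\top(I-N)^{-1}\| .
$$

Let $\mathbf 1$ be the vector of all ones. The entries of $N\mathbf 1$ are $\omega H_{i-1}/\pi$, where $H_0=0$. All of them lie between $0$ and $\tau+o(1)$, and those with $i\ge n/\ln n$ equal $\tau+o(1)$ uniformly. The vector $N^\top\mathbf 1$ has the same entries in the reverse order. For $\tau<1$ it follows that
$$
\phi_d(\omega)\ge\frac{\|N^\top\mathbf 1\|}{\|(I-N)\mathbf 1\|}\to\frac\tau{1-\tau}.
$$
Theorem 1(b) gives the matching upper bound.

The $(1,1)$ entry of $N^\top(I-N)^{-1}$ is $\sum_j\omega f_j/(\pi j)$. If $M\ge1$, then (10) yields
$$
\phi_d(\omega)\ge\frac{\omega}{\pi n}(1+\omega)^M .
$$
For fixed $\omega$ the number $M$ grows linearly in $d$, which proves the last claim. For $\omega=\pi\tau/\ln d$ with $\tau>1$ we have $M=d^{1-1/\tau+o(1)}$, which gives the required lower bound.

For the upper bound with $\tau>1$, merge the chain of an arbitrary exact sweep in groups of length
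$$
\ell'=\big\lfloor e^{\pi(1-11\sqrt\omega)/\omega}\big\rfloor=d^{\,1/\tau+o(1)}.
$$
This produces a chain of $M'=\lceil d/\ell'\rceil$ pairs, which we again denote by $(a_k,b_k)$. The proof of Theorem 1(b), with $\ell'$ in place of $d$, bounds their leakage by $1-\sqrt\omega$. Equivalently,
$$
\sqrt\omega\,(\|a_k\|+\|b_k\|)\le\|a_k\|.
$$

Put $\bar a_k=\sum_{j\ge k}a_j$, so that $\bar a_1=r_0$ by (3). From (2),
$$
|(a_k,\bar a_{k+1})|=|(K(a_k+b_k),\bar a_{k+1})|\le\sqrt\omega\,\|a_k\|\,\|\bar a_{k+1}\| .
$$
Since $\bar a_k=a_k+\bar a_{k+1}$, both $\|a_k\|$ and $\|\bar a_{k+1}\|$ are at most $\|\bar a_k\|/\sqrt{1-\omega}$. Hence $\|a_k\|\le(1-\omega)^{-k/2}\|r_0\|$, and
$$
\|r_d\|\le\sum_k\|b_k\|\le M'\,\omega^{-1/2}(1-\omega)^{-M'/2}\,\|r_0\| .
$$
As $M'=d^{1-1/\tau+o(1)}$, the proof is complete. ∎

### 4.4 Sweeps in alternating directions

Many implementations alternate forward and backward sweeps [5, 6]. Theorem 1 applies to each sweep, so the threshold of this scheme is at least $(1-o(1))\pi/(2\ln d)$. We now show that it is at most $(1+o(1))\pi/\ln d$.

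**Theorem 4.** Fix $\tau>1$ and take (5) with $\eta=\pi\tau/\ln d$. If $d$ is sufficiently large, then for almost every $t\in\mathcal S$, exact sweeps in alternating directions do not converge to $x_\star$.

*Proof.* By Lemma 4, a forward sweep followed by a backward sweep is a rational map. Its derivative at $x_\star$ acts on $\mathcal S_0$ as $-(I+N^\top)^{-1}FN^\top$. This matrix is similar to $-FG^\top$, where $G=N(I+N)^{-1}$. Let $g_j$ be the entry on the $j$-th subdiagonal of the Toeplitz matrix $G$.

We bound $g_j$ from below by Kaluza's argument [17]. Put $\nu_0=1$, $\nu_j=\eta/(\pi j)$ for $j\ge1$, and $\beta_j=\nu_{j+1}/\nu_j$. The identity $(I+N)G=N$ reads $\nu_j=\sum_{i=1}^jg_i\nu_{j-i}$. Subtracting $\beta_j$ times this equation from the next one gives
$$
g_1=\frac\eta\pi,\qquad g_{j+1}=\sum_{i=1}^jg_i\nu_{j-i}(\beta_j-\beta_{j-i}).
$$
For large $d$ we have $\beta_0=\eta/\pi\le1/3$, while $\beta_j=j/(j+1)$ for $j\ge1$. Thus $\beta_j-\beta_{j-1}\ge n^{-2}$ for $1\le j\le n-2$, and all $g_j$ are positive by induction. Keeping only the term $i=1$, we obtain $g_j\ge\eta^2/(\pi^2n^3)$ for $1\le j<n$.

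By (10),
$$
\operatorname{tr}(FG^\top)=\sum_{j=1}^{n-1}(n-j)f_jg_j\ge\frac{\eta^2}{\pi^2n^3}(1+\eta)^M,\qquad M=d^{\,1-1/\tau+o(1)} .
$$
For large $d$ this exceeds $n$, so some eigenvalue has modulus greater than one. Lemma 5 finishes the proof. ∎

## 5 Stabilization by a shift

Every positive definite system can be scaled so that $\|I-A\|\le\omega<1$. A shift moves its matrix into the range of Theorem 1. A shifted sweep is an inexact proximal point step [18], or equivalently an implicit Euler step, as used for the Fokker–Planck equation in [2], solved by one sweep only. The shift increases the TT-ranks of the matrix by at most one, whereas passing to $A^\top A$ can square them.

**Theorem 5.** Let $\|I-A\|\le\omega$, $0<\omega<1$, and let $\sigma\ge0$ satisfy
$$
1+\sigma\ge\frac{7\omega}{1-\omega}\Big(\frac{\ln d}\pi+4\Big).
$$
Then every exact sweep with shift $\sigma$ gives
$$
\|x_\star-x\|\le\Big(1-\frac{1-\omega}{2(1+\sigma)}\Big)\|x_\star-t\| .
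$$
Conversely, if $d\ge4$ and $1+2\sigma<\frac{2\omega}\pi(H_{d-2}-1)$, then exact forward sweeps with shift $\sigma$ fail to converge to $x_\star$ for some system with $\|I-A\|\le\omega$ and some initial guess.

*Proof.* The converse is Theorem 2 with $\eta=\omega$.

For the first claim, note that $\omega(A+\sigma I)\le\omega'=\omega/(1+\sigma)$. Put $h'=\omega'(\Lambda_d+2)\le(1-\omega)/7$. Theorem 1(a) with $m=d$ and $s=1$ applies with $p\le h'/(1-2h')$, and
$$
\frac p{1-p}\le\frac{h'}{1-3h'}\le\frac{1-\omega}4 .
$$

Let $e=x_\star-t$ and $e'=x_\star-x$. The initial residual of the shifted system is $Ae$, and the final one is $(A+\sigma I)e'-\sigma e$. Since $\|A\|\le2$, the latter has norm at most $\frac{1-\omega}2\|e\|$. Therefore
$$
(1+\sigma-\omega)\|e'\|\le\|(A+\sigma I)e'\|\le\Big(\sigma+\frac{1-\omega}2\Big)\|e\| ,
$$
which implies the claim. ∎

## 6 Conclusion

In this paper we found the asymptotic size, $\pi/(2\ln d)$, of the largest neighbourhood of the identity in which exact forward AMEn sweeps always converge. The upper estimate follows from orthogonality relations which are stable under merging of steps. The matching example has rank-two iterates, and its linearization is the Gauss–Seidel method for a skew-symmetric perturbation of the identity. For fixed $\omega$, an exponential dependence on $d$ in worst-case one-sweep residual bounds is unavoidable, and a shift of order $\ln d$ is necessary and sufficient for guaranteed convergence.

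These are worst-case results, and they do not explain the fast convergence observed in [2] for strongly nonsymmetric problems. They show that such an explanation must use more than the spectrum, the numerical range or the size of the skew-symmetric part.

Several questions remain open. First, for alternating directions we have located the constant only between $\pi/2$ and $\pi$. Second, our matrices have TT-ranks $O(\ln d\,\ln\ln d)$, and we do not know whether bounded ranks allow a threshold independent of $d$. Finally, it would be useful to include the rounding of the iterates in the analysis.

## References

1. S. V. Dolgov and D. V. Savostyanov, *Alternating minimal energy methods for linear systems in higher dimensions. Part I: SPD systems*, arXiv:1301.6068, 2013.
2. S. V. Dolgov and D. V. Savostyanov, *Alternating minimal energy methods for linear systems in higher dimensions. Part II: Faster algorithm and application to nonsymmetric systems*, arXiv:1304.1222, 2013.
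3. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.
4. S. Holtz, T. Rohwedder and R. Schneider, *The alternating linear scheme for tensor optimization in the tensor train format*, SIAM J. Sci. Comput., 34 (2012), pp. A683–A713.
5. S. V. Dolgov, *A tensor decomposition algorithm for large ODEs with conservation laws*, arXiv:1403.8085.
6. M. Röhrig-Zöllner, M. Becklas, J. Thies and A. Basermann, *Performance of linear solvers in tensor-train format on current multicore architectures*, arXiv:2312.08006.
7. E. Cancès, V. Ehrlacher and T. Lelièvre, *Greedy algorithms for high-dimensional non-symmetric linear problems*, arXiv:1210.6688.
8. T. Rohwedder and A. Uschmajew, *On local convergence of alternating schemes for optimization of convex problems in the tensor train format*, SIAM J. Numer. Anal., 51 (2013), pp. 1134–1162.
9. P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing, 52 (1994), pp. 245–255.
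10. J. R. Angelos, C. C. Cowen and S. K. Narayan, *Triangular truncation and finding the norm of a Hadamard multiplier*, Linear Algebra Appl., 170 (1992), pp. 117–135.
11. R. Mathias, *The Hadamard operator norm of a circulant and applications*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1152–1167.
12. W. Niethammer, *Relaxation bei nichtsymmetrischen Matrizen*, Math. Z., 85 (1964), pp. 319–327.
13. A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.
14. E. Landau, *Abschätzung der Koeffizientensumme einer Potenzreihe*, Arch. Math. Phys., 21 (1913), pp. 42–50.
15. P. Stein and R. L. Rosenberg, *On the solution of linear simultaneous equations by iteration*, J. London Math. Soc., 23 (1948), pp. 111–118.
16. G. Beylkin and L. Monzón, *Approximation by exponential sums revisited*, Appl. Comput. Harmon. Anal., 28 (2010), pp. 131–149.
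17. T. Kaluza, *Über die Koeffizienten reziproker Potenzreihen*, Math. Z., 28 (1928), pp. 161–170.
18. R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.
19. J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, *Gradient descent only converges to minimizers*, Proc. COLT, 2016, pp. 1246–1257.

## A Unstable fixed points of rational maps

For local diffeomorphisms the following statement is a standard consequence of the stable manifold theorem, cf. [19]. The sweep map has a singular derivative when $\sigma=0$, so an additional argument is needed.

**Lemma 5.** Let $q$ be a polynomial on $\mathbb R^d$, and let $\Phi$ be a rational map of $\mathbb R^d$ without poles on $\Omega=\{q\ne0\}$. Suppose that $x_\star\in\Omega$ is a fixed point, and that $\Phi'(x_\star)$ has an eigenvalue of modulus greater than one. Then for almost every $t$ the orbit $\Phi^j(t)$ stays in $\Omega$ and does not converge to $x_\star$.

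*Proof.* For each $j$, the set of $t$ with $t,\Phi(t),\dots,\Phi^j(t)\in\Omega$ is the complement of an algebraic set and contains $x_\star$. Hence almost every orbit stays in $\Omega$.

Split $\mathbb R^d=E\oplus E'$ into the invariant subspaces of $\Phi'(x_\star)$ for the eigenvalues of modulus greater than one and at most one. Choose norms in which $\Phi'(x_\star)$ stretches $E$ by at least $\lambda$ and $E'$ by at most $\mu$, where $1<\mu<\lambda$, and use the maximum norm on the sum. Let $B\subset\Omega$ be an open ball around $x_\star$ on which $\Phi-\Phi'(x_\star)$ has Lipschitz constant at most $(\lambda-\mu)/2$. Let $\Sigma$ be the Borel set of points whose orbits stay in $B$.

Suppose that the difference $(v,v')\in E\oplus E'$ of two points of $B$ satisfies $\|v'\|\le\|v\|$. Then the same holds for their images, and $\|v\|$ is multiplied by at least $(\lambda+\mu)/2>1$. Since $B$ is bounded, $\Sigma$ meets every translate of $E$ at most once. By Fubini's theorem, $\Sigma$ has measure zero. Every orbit converging to $x_\star$ enters $\Sigma$, so it remains to show that almost no orbit does.

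The maximal rank of $(\Phi^j)'$ is attained outside a proper algebraic set, and does not increase with $j$. It therefore equals a constant $\rho$ for all $j$ greater than or equal to some $m$. Here $\rho\ge1$, as $\Phi'(x_\star)$ is not nilpotent. After removing a null set, we may restrict ourselves to points $t$ whose orbits stay in $\Omega$ and for which $\operatorname{rank}(\Phi^j)'(t)=\rho$ for all $j\ge m$.

Suppose that such a point has $s=\Phi^j(t)\in\Sigma$. By the chain rule for $\Phi^{m+j}$, the derivative $(\Phi^m)'$ has the maximal rank $\rho$ at $s$, and hence near $s$. By the constant rank theorem, on a small neighbourhood $U$ of $s$ we can write $\Phi^m=\iota\circ\psi$, where $\psi:U\to\mathbb R^\rho$ is a submersion and $\iota$ is smooth on $\psi(U)$. Shrink $U$ so that $\Phi^i(U)\subset B$ for $0\le i\le m$. Then
$$
\Sigma\cap U=\psi^{-1}(\Sigma'),\qquad \Sigma'=\iota^{-1}(\Sigma)\subset\psi(U).
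$$
Since $\Sigma$ is null and $\psi$ is a submersion, $\Sigma'$ is null in $\mathbb R^\rho$.

Near $t$ we have $\Phi^{m+j}=\iota\circ\psi\circ\Phi^j$, so $\psi\circ\Phi^j$ has rank $\rho$ at $t$ and is a submersion near $t$. The points near $t$ which $\Phi^j$ maps into $\Sigma$ lie in the preimage of $\Sigma'$ under this submersion, and thus form a null set. A countable covering and a union over $j$ complete the proof. ∎
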